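# Bosonic channel learning on a grid: a Diophantine hierarchy of parallel access

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transfer matrix of a qudit channel can be learned efficiently once $d$ copies of the channel are used together. Without the complex-conjugate channel, the transfer function of an $m$-mode bosonic channel stays exponentially hard to learn to accuracy $\epsilon$ for any number $c=O(1/\epsilon)$ of copies. We ask what happens when the bosonic function is queried on a phase-space grid. The answer depends on the arithmetic of the cell areas $\theta,\theta'$ of the input and output grids, measured in units of Planck's constant. For a fixed query range and $c=O(1/\epsilon)$, the logarithm of the sample complexity equals
$$\min_{k\le c}\big[k\log(1/\epsilon)+m\|k\theta\|+m\|k\theta'\|\big]$$
up to constants, where $\|\cdot\|$ is the distance to the nearest integer. We find the sharp constant in the exponential rate for large $c$, and the effective dimension of a mode within a factor $e$ for every $c$. Rational grids have a copy threshold, as qudits do. An irrational grid gives a single task with infinitely many exponential speedups. For the golden ratio, reaching each large Fibonacci number of copies multiplies the exponent by about $0.618$, and $\sqrt m$ copies reduce the cost at fixed accuracy to $e^{O(\sqrt m)}$. The protocols measure Choi states nonadaptively, while the lower bounds allow adaptive and sequential use of the channel.

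## I. Introduction

The number of experiments needed to characterize a quantum device can depend exponentially on how many uses of the device are processed coherently. Pauli expectation values are hard to learn from single copies of a state and easy to learn from pairs [2]. For Heisenberg–Weyl observables of prime local dimension $d$, efficiency requires either $d$ copies [4] or an extra resource such as the complex-conjugate state [3]. For bosonic states, no small number of copies replaces the conjugate [5].

Subramanian, Kwon and Jiang [1] established the corresponding picture for channels. They consider protocols that use $c$ copies of an unknown channel per round and afterwards estimate the modulus of a requested transfer-matrix entry. For qudits there is one transition, at $c=d$. For bosonic modes the cost is exponential in the number of modes for all $c=O(1/\epsilon)$.

Their bosonic queries range over a continuum. In experiments, characteristic functions are sampled at discrete points [9], and the logical operators of a Gottesman–Kitaev–Preskill (GKP) qudit form a grid of cell area $1/d$ [10]. Grids therefore connect the two halves of Ref. [1]. Our question is: *how does the value of an additional copy depend on the grid on which the channel is queried?*

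We answer this for square grids of every spacing. On $k$ copies, a grid of cell area $\theta$ behaves like one of area $k\theta$, and only this area modulo $1$ obstructs a joint measurement. The learner should therefore choose $k$ with $k\theta$ close to an integer, at a price $\epsilon^{-2k}$ for taking a $k$th root. We prove that this strategy is essentially optimal. Table I lists some consequences.

**Table I.** Sample complexity $N_c$ with $m$ input and $m$ output modes and fixed query range $t$. The last two rows assume $\log(1/\epsilon)\le m$ and $c\epsilon=o(\sqrt m)$.

| Cell areas | Result | Source |
|---|---|---|
| Continuum of queries | $\log N_c=\Omega(m)$ for all $c=O(1/\epsilon)$ | [1] |
| Rational, least common denominator $d$ | Exponential in $m$ for $c<d$, independent of $m$ for $c\ge d$ | Cor. V.1 |
| $\theta=\theta'$ irrational | Exponential speedups at infinitely many $c$ | Cor. V.2 |
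| $\theta=\theta'=(\sqrt5-1)/2$ | $\log N_c=\Theta\big(m/c+\sqrt{m\log(1/\epsilon)}\big)$ | Cor. V.3 |
| $\theta=2^{1/3}$, $\theta'=2^{2/3}$ | $\log N_c=\Theta\big(m/\sqrt c+m^{2/3}\log^{1/3}(1/\epsilon)\big)$ | Cor. V.3 |

Earlier multi-copy hierarchies [1,4,6,7] choose a different task for each level. Here all the levels belong to one task. Lattice measurements have been used for single-copy shadow tomography [11] and for sensing classical displacements [12]. We know of no earlier analysis of how the multi-copy complexity depends on the cell area.

Several ingredients are inherited. The hard channels, and the reduction of a $\chi^2$-divergence to an operator norm, come from Ref. [1], which builds on Refs. [4,5,8]. Estimating observables by a joint measurement with a known random ancilla is an idea of Ref. [8]. The main new ingredients are the cancellation of commutators modulo integers and the matching estimates for lattice averages of displacements.

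Section II defines the task and Sec. III gives a general lower bound. Section IV states the main results, Sec. V derives the hierarchy, and Sec. VI concludes. Proofs of the lemmas and theorems are in the appendices.

## II. Choi state and transfer function on a grid

Let $D(\alpha)$ be the multimode displacement operator. For vectors $z,y$ of Gaussian integers and $\theta>0$, put
$$D_\theta(z)=D(\sqrt{\pi\theta}\,z),\qquad [z,y]=\operatorname{Im}\sum_j z_j\bar y_j\in\mathbb Z .$$
Then
$$D_\theta(z)D_\theta(y)=e^{i\pi\theta[z,y]}D_\theta(z+y).\tag{1}$$
A cell of this grid has area $2\pi\hbar\theta$ in the position–momentum plane.

Let $\mathcal E$ be a channel from $m$ modes to $m'$ modes. Let $\Phi_r$ be the two-mode squeezed vacuum with squeezing $r$. The Choi state is $\rho_{\mathcal E}=(\mathcal E\otimes\mathrm{id})(\Phi_r^{\otimes m})$. Restricted to grids of areas $\theta$ and $\theta'$, the transfer function of Ref. [1] is
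$$C_{\mathcal E}(a,b)=\operatorname{Tr}\big[(D_{\theta'}(b)\otimes D_\theta(-\bar a))\rho_{\mathcal E}\big].$$
The allowed queries are
$$\mathcal Q=\{(a,b)\in\mathbb Z[i]^m\times\mathbb Z[i]^{m'}:\ \pi|a|^2\le tm,\ \pi|b|^2\le tm'\}.$$
These are the grid points in the query region of Ref. [1], with range parameters $\kappa=\theta t$ and $\kappa'=\theta't$.

**Problem II.1 (Channel learning on a grid).** After all measurements are complete, a query $u\in\mathcal Q$ is revealed. For every channel and every query, the learner must output $|C_{\mathcal E}(u)|$ within $\epsilon$ with probability at least $2/3$.

Taking medians answers all queries together at an extra factor $O(\log|\mathcal Q|)$. Throughout, logarithms are natural and
$$t\ge16,\qquad 0<\epsilon\le1/25,\qquad e^{2r}\ge\theta tm .$$
The last condition follows from the squeezing assumption of Ref. [1]. As in that work, neither the channel nor the learner has an energy constraint.

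The quantity that governs the problem is the **effective dimension**
$$d_t(\varphi)=\min_{q\ge1,\ p\in\mathbb Z}\big(q+t|q\varphi-p|\big),\tag{2}$$
where $q$ is an integer. If $\varphi=p/q+\delta$, a grid of area $\varphi$ has the commutation relations of a $q$-level qudit combined with a mode of query range $t|\delta|$. The expression in (2) is $q(1+t|\delta|)$, with one factor for each. Separating $q=1$ from $q\ge2$ gives
$$\min\{2,1+t\|\varphi\|\}\le d_t(\varphi)\le1+t\|\varphi\|,\tag{3}$$
and hence $\|\varphi\|\le\log d_t(\varphi)\le t\|\varphi\|$ for $t\ge16$.

## III. General lower bound for $c$-copy protocols

**Definition III.1 ($c$-copy protocol).** In each round the learner runs a quantum circuit with arbitrary ancillas and at most $c$ calls to $\mathcal E$, and then measures. The calls may be parallel or sequential. Only classical data pass between rounds, and each circuit may depend on all earlier outcomes. We write $N_c$ for the least worst-case total number of calls that solves Problem II.1.

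This class contains the parallel protocols of Ref. [1]. The conjugate channel is not available.

The hard instances are labelled by samples from the discrete Gaussian $\mu_s(z)\propto e^{-\pi|z|^2/s}$ on $\mathbb Z[i]$. Its second moment $v(s)=\pi\,\mathbb E|z|^2$ satisfies $v(s)\le s$ (Appendix A). Define
$$h_s(\varphi)=\sup_V\Big\|\sum_z\mu_s(z)V(z)\Big\|_{\rm op},$$
where the supremum is over families of unitaries satisfying
$$V(z)V(y)=e^{2\pi i\varphi[z,y]}V(z+y).\tag{4}$$

**Lemma III.1.** Suppose that $v(s)\le(1-\eta)t$ and $\eta>s^{-m'}$. Put $\lambda_k=h_s(k\theta)^m\,h_s(k\theta')^{m'}$. Then
$$N_c\ge\frac{\eta^2(\eta-s^{-m'})^2}{36\Delta},\qquad
\sqrt\Delta=\sum_{k=1}^c(25\epsilon)^k\min\left\{\binom ck\lambda_k^{1/2},\binom ck^{1/2}\right\}.\tag{5}$$

The first entry of the minimum corresponds to the master lemma of Ref. [1]. The proof in Appendix B.1 works on the environment of the channel, which the learner never touches. This extends the bound to sequential calls and also supplies the second entry.

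Arithmetic enters through the following estimates.

**Lemma III.2.** There is an absolute constant $\gamma\in(0,1]$ such that, for all $s\ge8$ and all real $\varphi$:

(a) $h_s(\varphi)\le 2.2/d_s(\varphi)$.

(b) $h_s(\varphi)\le1-\frac14\mathbb E_{z\sim\mu_s}\frac{g_z}{1+g_z}$, where $g_z=2|\sin(2\pi\varphi|z|^2)|$.

(c) $h_s(\varphi)\le d_s(\varphi)^{-\gamma}$.

For (a), Poisson summation bounds the norm by a Gaussian sum over a planar lattice. The shortest vector of that lattice is a good rational approximation to $\varphi$. Part (b) is an uncertainty relation, and it is the useful bound near integer $\varphi$. The proofs are in Appendix A.2.

## IV. Results for channel learning

### A. Sufficient conditions for learning

Let $w(x)=e^x$ for $0\le x\le1$ and $w(x)=ex$ for $x\ge1$. Then
$$w(x)\le\min\{e^x,\ e(1+x),\ (1+x)^2\}.\tag{6}$$

**Theorem IV.1.** Fix an integer $k\ge1$ and fractions $p/q$ and $p'/q'$ with $q,q'\ge1$. A nonadaptive protocol that measures $k$ Choi states at a time solves Problem II.1 with at most
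$$7k\,\epsilon^{-2k}\,\big[q\,w(t|k\theta-p/q|)\big]^m\,\big[q'w(t|k\theta'-p'/q'|)\big]^{m'}$$
calls.

On $k$ copies, the two grid generators of a mode commute up to the phase $e^{2\pi ik\theta}$. A $q$-level ancilla cancels the part $p/q$ of this phase, and an ancillary mode cancels the remainder. The resulting unitaries commute and can be measured together. When $q=1$ and $t\|k\theta\|\le1$, the ancilla is a single vacuum mode. Appendix B.2 gives the details.

### B. Matching lower bounds

Define
$$H_k=m\log d_t(k\theta)+m'\log d_t(k\theta'),\qquad
\Psi_c=\min_{1\le k\le c}\big[k\log(1/\epsilon)+H_k\big].$$

**Theorem IV.2 (Sample complexity on every grid).** There is an absolute constant $\gamma_0>0$ such that, for all values of the parameters,
$$\gamma_0\Psi_c-278c\epsilon-7\ \le\ \log N_c\ \le\ 3\Psi_c .$$

Thus $\log N_c=\Theta(\Psi_c)$ whenever $1+c\epsilon=o(\Psi_c)$. In the regime $c=O(1/\epsilon)$ of Ref. [1], the correction is only an additive constant.

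The next theorem justifies the name given to $d_t$. It determines the cost per mode within a factor $e$, however large that cost is.

**Theorem IV.3 (Effective dimension).** With an absolute implied constant,
$$\Big|\log N_c-\min_{k\le c}H_k\Big|\le m+m'+O\big(c\log(1/\epsilon)\big).$$

When the cost per mode is close to one, we obtain the sharp constant. Take $m'=m$, fix $\theta,\theta',t,\epsilon$, and put
$$R_c^-=\liminf_{m\to\infty}\frac{\log N_c}{m},\qquad
R_c^+=\limsup_{m\to\infty}\frac{\log N_c}{m},\qquad
\delta_c=\min_{k\le c}\big(\|k\theta\|+\|k\theta'\|\big).$$

**Theorem IV.4 (Exponential rate).** There is a constant $\gamma_t>0$, depending only on $t$, such that for every $c$,
$$\gamma_t\delta_c\le R_c^-\le R_c^+\le t\delta_c .$$
Moreover, $R_c^-\ge(1-o(1))\,t\delta_c$ as $c\to\infty$, uniformly in $\theta$ and $\theta'$.

The three lower bounds follow by inserting parts (c), (a) and (b) of Lemma III.2, respectively, into Lemma III.1. They are proved in Appendix B.3.

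## V. Implications for the learning hierarchy

Formula (2) contains both behaviors found in Ref. [1].

* If $\theta=1/d$ with $d$ prime and $t\ge d^2$, then $d_t(k\theta)=d$ unless $d$ divides $k$, in which case it is $1$. This is the qudit transition.
* If $t=\kappa/\theta$ and $\theta\to0$ with $k,\kappa$ fixed, then eventually $d_t(k\theta)=1+k\kappa$. This is smallest at $k=1$, so there is no transition in the continuum.

Theorem IV.4 identifies exactly which grids have a threshold.

**Corollary V.1.** Fix $c$ and $\epsilon$, and let $m'=m$. If $\theta,\theta'$ are rational with least common denominator $d\le c$, then $N_c\le7d\epsilon^{-2d}$. In every other case $N_c=e^{\Theta(m)}$.

*Proof.* In the first case, use Theorem IV.1 with $k=d$ and $q=q'=1$. In every other case $\delta_c>0$. ∎

For irrational grids we use the following classical facts [15, Chs. I and V].

1. For every integer $K\ge1$, some $k\le K$ has $\|k\theta\|\le1/K$. Some $k\le K$ also has $\|k\theta\|+\|k\theta'\|\le4/\sqrt K$ (Dirichlet).
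2. Let $q_n$ be the continued-fraction denominators of an irrational $\theta$, with $n\ge2$. If $q_n\le c<q_{n+1}$, then $\min_{k\le c}\|k\theta\|=\|q_n\theta\|$. Also $\|q_{n-1}\theta\|\ge2\|q_{n+1}\theta\|$.
3. If $\theta$ is a quadratic irrational, then $\|k\theta\|=\Omega(1/k)$. If $1,\theta,\theta'$ is a basis of a real cubic field, then $\|k\theta\|+\|k\theta'\|=\Omega(k^{-1/2})$.

**Corollary V.2 (Infinitely many speedups in one task).** Let $\theta=\theta'$ be irrational. The rates $R_c^\pm$ are positive for every $c$. As $n\to\infty$,
$$R_c^\pm=(2+o(1))\,t\,\|q_n\theta\|\qquad\text{for }q_n\le c<q_{n+1}.$$
For infinitely many $c$, the ratio $N_{c-1}/N_c$ grows exponentially with $m$.

*Proof.* The formula follows from Theorem IV.4 and fact 2. By the same fact, at least one of any two consecutive ratios $\|q_{n-1}\theta\|/\|q_n\theta\|$ is at least $\sqrt2$. For all large $n$ with this property, $R^-_{q_n-1}>R^+_{q_n}$. ∎

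For $\theta=(\sqrt5-1)/2$, the denominators are the Fibonacci numbers $F_n$, and $\|F_n\theta\|=\theta^n$ for $n\ge2$. The step from $F_n-1$ to $F_n$ copies therefore multiplies the exponent by $0.618\ldots+o(1)$. All further copies before $F_{n+1}$ together change it by a factor $1+o(1)$.

When $c$ grows with $m$, the cost of taking roots competes with the quality of the approximation.

**Corollary V.3 (Intermediate complexity).** Fix $t,\theta,\theta'$. Let $m'=m\to\infty$ with $\log(1/\epsilon)\le m$. Set $j=1$ if $\theta=\theta'$, and $j=2$ otherwise. Then
$$\log N_c=O\Big(m\,c^{-1/j}+m^{j/(j+1)}\log^{1/(j+1)}(1/\epsilon)\Big).\tag{7}$$
For $c\epsilon=o(\sqrt m)$, this is tight when $\theta=\theta'$ is a quadratic irrational, and when $1,\theta,\theta'$ is a basis of a real cubic field.

*Proof.* By (3), $H_k=\Theta(m\|k\theta\|+m\|k\theta'\|)$. Apply fact 1 with
$$K=\min\big\{c,\lceil(m/\log(1/\epsilon))^{j/(j+1)}\rceil\big\}.$$
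This bounds $\Psi_c$ by the right side of (7). In the two special cases, fact 3 gives
$$\Psi_c=\Omega\Big(\min_{k\le c}\big[k\log(1/\epsilon)+mk^{-1/j}\big]\Big),$$
which has the same order and is $\Omega(\sqrt m)$. Now use Theorem IV.2. ∎

Every fixed pair of grids can thus be learned with $e^{o(m)}$ calls as soon as $c\to\infty$ and $\log(1/\epsilon)=o(m)$. The exponential lower bound of Ref. [1], which is uniform over $c=O(1/\epsilon)$, does not survive restriction to any fixed grid. The difference between $j=1$ and $j=2$ arises because one number of copies must serve the input and the output simultaneously.

## VI. Conclusions and outlook

On a phase-space grid, the value of multi-copy access is determined by Diophantine approximation of the cell areas. The qudit threshold is the rational case, and the uniform bosonic hardness is the limit of vanishing area. Irrational grids exhibit two further behaviors: infinitely many exponential speedups within one task, and optimal sample complexities such as $\exp(\Theta(\sqrt{m\log(1/\epsilon)}))$.

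Three limitations remain. For small $c$ we determine the exponential rate only up to constants. Our lower bound also becomes vacuous when $c\epsilon$ is comparable to $\Psi_c$. Dimension-free shadow tomography [16,17] suggests polynomial cost once $c$ is of order $m^2/\epsilon^2$, and we do not locate that final transition. Finally, our protocols use ideal measurements of modular quadratures. It would be useful to know how many levels of the hierarchy survive a given amount of loss.

## Appendix A: Mathematical preliminaries

### 1. Gaussian sums and states

Write $S(x)=\sum_{n\in\mathbb Z}e^{-\pi xn^2}$. Poisson summation gives $S(1/x)=\sqrt x\,S(x)$. It also gives $\sum_ne^{-\pi x(n+y)^2}\le S(x)$ for every real $y$.

The normalization of $\mu_s$ is $Z^2$, where $Z=\sqrt s\,S(s)$ lies between $\sqrt s$ and $1+\sqrt s$. Consequently $\mu_s(0)\le1/s$ and
$$v(s)=2s^2\frac{d}{ds}\log Z=s+2s^2S'(s)/S(s)\le s .$$
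The function $v$ is continuous and unbounded.

The two-mode squeezed vacuum satisfies
$$\operatorname{Tr}\big[\Phi_r^{\otimes m}\,D(\pm\alpha)\otimes D(\bar\alpha)\big]=\exp(-e^{\mp2r}|\alpha|^2).\tag{8}$$
Each of its marginals is thermal, with characteristic function $e^{-\cosh(2r)|\alpha|^2/2}$.

Let $\tau_\nu$, for $\nu\ge1$, be the one-mode thermal state with characteristic function $e^{-\nu|\alpha|^2/2}$. Parseval's identity gives
$$\operatorname{Tr}[\tau_\nu D(\zeta)\tau_\nu D(\zeta)^\dagger]
=\int\frac{d^2\alpha}{\pi}\,e^{-\nu|\alpha|^2+2i\operatorname{Im}(\zeta\bar\alpha)}
=\nu^{-1}e^{-|\zeta|^2/\nu}.\tag{9}$$

### 2. Proof of Lemma III.2

Fix a family satisfying (4), and let $\bar V=\sum_z\mu_s(z)V(z)$. Since $V(-z)=V(z)^\dagger$, the operator $\bar V$ is self-adjoint.

**Part (a).** As in the continuum estimate of Ref. [1], we begin by squaring:
$$\bar V^2=\sum_yV(y)\sum_z\mu_s(z)\mu_s(y-z)e^{2\pi i\varphi[z,y]}.$$
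Write $z=z_1+iz_2$ and $y=y_1+iy_2$, so that $[z,y]=z_2y_1-z_1y_2$. The inner sum equals $\Gamma(y_1,-\varphi y_2)\,\Gamma(y_2,\varphi y_1)$, where
$$\Gamma(n,x)=Z^{-2}e^{-\pi n^2/2s}\sum_{j\in\mathbb Z}e^{-2\pi(j-n/2)^2/s}e^{2\pi ijx}.$$
Poisson summation and $Z^2\ge s$ give
$$|\Gamma(n,x)|\le(2s)^{-1/2}e^{-\pi n^2/2s}\sum_{p\in\mathbb Z}e^{-\pi s(x-p)^2/2}.$$
Apply the triangle inequality to $\bar V^2$. The resulting sums over $y_1$ and $y_2$ factor and are equal. Taking square roots,
$$\|\bar V\|_{\rm op}\le(2s)^{-1/2}\sum_{x\in\Lambda}e^{-\pi|x|^2/2},\qquad
\Lambda=\big\{(q/\sqrt s,\ \sqrt s\,(q\varphi-p)):q,p\in\mathbb Z\big\}.$$

The lattice $\Lambda$ has covolume one. By Hermite's bound, its shortest nonzero vector has length $\ell$ with $\ell^2\le2/\sqrt3$. Nonzero vectors with $q=0$ have length at least $\sqrt s>\ell$. Therefore
$$\tilde d:=\sqrt s\,\ell=\min_{q\ge1,\,p}\sqrt{q^2+s^2(q\varphi-p)^2}\ \ge\ d_s(\varphi)/\sqrt2 .$$

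The lattice lies on parallel lines spaced $1/\ell$ apart, and it meets each line in a translate of $\ell\mathbb Z$. Its Gaussian sum is thus at most
$$S(\ell^2/2)\,S(1/(2\ell^2))=(\sqrt2/\ell)\,S(2/\ell^2)\,S(1/(2\ell^2)).$$
Since $S$ is decreasing, $S(\sqrt3)<1.009$ and $S(\sqrt3/4)<1.522$, we obtain
$$\|\bar V\|_{\rm op}\le\frac{S(\sqrt3)\,S(\sqrt3/4)}{\tilde d}\le\frac{1.54}{\tilde d}\le\frac{2.2}{d_s(\varphi)}.\tag{10}$$

**Part (b).** Let $U,U'$ be unitaries with $UU'=e^{i\xi}U'U$, and put $g=|e^{i\xi}-1|$. We claim that
$$\|U+U^\dagger+U'+U'^\dagger\|_{\rm op}\le4-\frac g{1+g}.\tag{11}$$
The operator on the left is Harper's operator. Bounds of this kind are known [13,14], and we include a short proof.

For a unit vector $\psi$, let $x=\|(U-1)\psi\|^2=\|(U^\dagger-1)\psi\|^2$, and define $x'$ likewise for $U'$. The commutator of $U$ and $U'$ equals that of $U-1$ and $U'-1$. By Cauchy–Schwarz,
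$$g\,|\langle U'U\rangle|=|\langle UU'-U'U\rangle|\le2\sqrt{xx'}\le x+x'.$$
On the other hand,
$$\operatorname{Re}\langle U'U\rangle=1-\tfrac12\|(U'U-1)\psi\|^2\ge1-\tfrac12(\sqrt x+\sqrt{x'})^2\ge1-x-x'.$$
Together these give $x+x'\ge g/(1+g)$. The expectation of Harper's operator is $4-x-x'$. Repeating the argument for $-U,-U'$ proves (11).

Now take $U=V(z)$ and $U'=V(iz)$. Since $[z,iz]=-|z|^2$, we have $g=g_z$. The law $\mu_s$ is invariant under multiplication by $i$, so $\bar V$ is the average of $\frac14(U+U^\dagger+U'+U'^\dagger)$ over $z$. This proves (b).

**Part (c).** Suppose first that $s\|\varphi\|\ge2$. Then $\tilde d\ge2$, so $1.54\le\tilde d^{2/3}$ and $d_s\le\sqrt2\,\tilde d\le\tilde d^{3/2}$. Equation (10) gives $h_s\le d_s^{-2/9}$.

Suppose instead that $s\|\varphi\|<2$. For $|z|^2\le s/8$ we have $\|\varphi\||z|^2\le1/4$, and hence $g_z\ge8\|\varphi\||z|^2$. For these $z$ we also have
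$$\mu_s(z)\ge e^{-\pi/8}(1+\sqrt s)^{-2}\ge\frac1{3s}.$$
Since $g_z\le2$, part (b) yields
$$1-h_s(\varphi)\ge\frac{2\|\varphi\|}{9s}\sum_{|z|^2\le s/8}|z|^2 .$$
The sum $\sum_{|z|^2\le x}|z|^2$ is at least $4$ for $x\ge1$ and is asymptotic to $\pi x^2/2$. It is therefore at least a constant times $x^2$ for all $x\ge1$. Thus, for an absolute constant $\gamma'>0$,
$$1-h_s(\varphi)\ge\gamma's\|\varphi\|\ge\gamma'\log d_s(\varphi).$$
Take $\gamma=\min\{\gamma',2/9\}$. ∎

## Appendix B: Sample complexity bounds

### 1. Proof of Lemma III.1

**The channels.** Let $\epsilon_0=25\epsilon\le1$, and call the input register $A$. Let $\Omega=\Phi_R^{\otimes m'}$ be a state of the output and an auxiliary register $B$, with $R$ chosen below. For $u=(a,b)$ define Hermitian contractions on $A$ and $B$ by
$$K_a=\frac{D_\theta(a)+D_\theta(-a)}2,\qquad W_b=\frac{D_{\theta'}(\bar b)-D_{\theta'}(-\bar b)}{2i}.$$
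Set
$$\mathcal E_0(\rho)=\operatorname{Tr}_{AB}[\rho\otimes\Omega],\qquad
\mathcal E_u(\rho)=\operatorname{Tr}_{AB}\big[(1+\epsilon_0K_a\otimes W_b)(\rho\otimes\Omega)\big].$$
The map $\mathcal E_u$ is completely positive because $1+\epsilon_0K_a\otimes W_b\ge0$. It preserves trace because $W_b$ has mean zero in a thermal state. Up to phases and constants, these are the channels of Ref. [1] in purified form.

**Learning implies discrimination.** Call $u$ *good* if $u\in\mathcal Q$ and $b\ne0$. We have
$$C_{\mathcal E_u}(u)-C_{\mathcal E_0}(u)=\epsilon_0\operatorname{Tr}\big[\Phi_r^{\otimes m}K_a\otimes D_\theta(-\bar a)\big]\;\operatorname{Tr}\big[\Omega\,D_{\theta'}(b)\otimes W_b\big].$$
Let $u$ be good. By (8) and $\pi\theta|a|^2\le\theta tm\le e^{2r}$, the first trace is at least $1/(2e)$. As $R\to\infty$, the second trace tends to $1/(2i)$ and $C_{\mathcal E_0}(u)$ tends to zero.

Since $\epsilon_0/(4e)>2\epsilon$ and $\mathcal Q$ is finite, we can fix a finite $R$ such that
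$$|C_{\mathcal E_u}(u)|-|C_{\mathcal E_0}(u)|>2\epsilon$$
for all good $u$. Let $P_0$ and $P_u$ be the laws of the transcript of a successful protocol on the two channels. Then $\mathrm{TV}(P_0,P_u)\ge1/3$ for good $u$.

Draw all coordinates of $a$ and $b$ independently from $\mu_s$. By Markov's inequality, each norm constraint in $\mathcal Q$ holds with probability at least $\eta$. Also $\Pr[b=0]\le s^{-m'}$. Hence
$$\mathbb E_u\mathrm{TV}(P_0,P_u)\ge\tfrac13\,\eta(\eta-s^{-m'}).\tag{12}$$

**One round.** Consider a protocol with at most $N$ calls. After absorbing rounds without calls and adding dummy calls, it has $N$ rounds of exactly $c$ calls each. Fix a round and the history preceding it.

Implement the $j$th call to $\mathcal E_0$ by moving its input into a fresh register $A_j$ and preparing $\Omega$ on the output and a fresh register $B_j$. Let $\sigma_o$ be the state of $A_1B_1\cdots A_cB_c$ conditioned on the outcome $o$ of the round. For continuous outcomes it exists almost everywhere, by the Radon–Nikodym property of the trace class. It does not depend on $u$.

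Let $X_j=K_a\otimes W_b$ act on $A_jB_j$. Replacing $\mathcal E_0$ by $\mathcal E_u$ inserts the factors $1+\epsilon_0X_j$. They commute with every later operation of the learner, whether the calls are parallel or sequential. The likelihood ratio of the round is therefore
$$L_u(o)=\operatorname{Tr}\Big[\sigma_o\prod_{j=1}^c(1+\epsilon_0X_j)\Big]=1+\sum_{k=1}^c\epsilon_0^k\operatorname{Tr}[\sigma_oe_k].$$
Here $e_k=\sum_{|J|=k}X_J$ and $X_J=\prod_{j\in J}X_j$. We bound each term in two ways. The norm $\|\cdot\|_2$ is the $L^2$ norm over $u$ and the law of $o$ under $\mathcal E_0$.

First, for $|J|=k$,
$$\mathbb E_u(\operatorname{Tr}\sigma_oX_J)^2=\operatorname{Tr}\big[\sigma_o^{\otimes2}\,\mathbb E_uX_J^{\otimes2}\big]\le\|\mathbb E_aK_a^{\otimes2k}\|_{\rm op}\,\|\mathbb E_bW_b^{\otimes2k}\|_{\rm op}.$$
The operator $K_a^{\otimes2k}$ is the average, over sign patterns, of $\bigotimes_{l=1}^{2k}D_\theta(\pm a)$. For each pattern, the expectation over $a$ factors over the $m$ modes. On each mode, (1) shows that the operators satisfy (4) with $\varphi=k\theta$. The first norm is thus at most $h_s(k\theta)^m$.

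The same argument bounds the second norm by $h_s(k\theta')^{m'}$. The expansion differs only by phases, and $\bar b$ has the same law as $b$. Summing over $J$,
$$\|\operatorname{Tr}\sigma_oe_k\|_2\le\binom ck\lambda_k^{1/2}.$$

Second, fix $u$ and let $\sigma=\mathbb E_o\sigma_o$. Then $\mathbb E_o(\operatorname{Tr}\sigma_oe_k)^2\le\operatorname{Tr}\sigma e_k^2$. Let $e_{k,n}$ be the elementary symmetric polynomial of degree $k$ in $X_1,\dots,X_n$, so that
$$e_{k,n}=e_{k,n-1}+X_ne_{k-1,n-1}.$$
In $\sigma$, the register $B_n$ is thermal and independent of $A_1B_1\cdots A_{n-1}B_{n-1}A_n$. This holds when $B_n$ is created, and later operations preserve the marginal once their outcomes are averaged. Since $W_b$ has mean zero, the cross term in $\operatorname{Tr}\sigma e_{k,n}^2$ vanishes. Using $X_n^2\le1$,
$$\operatorname{Tr}\sigma e_{k,n}^2\le\operatorname{Tr}\sigma e_{k,n-1}^2+\operatorname{Tr}\sigma e_{k-1,n-1}^2 .$$
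Induction with Pascal's rule gives $\|\operatorname{Tr}\sigma_oe_k\|_2\le\binom ck^{1/2}$.

By the triangle inequality, $\|L_u-1\|_2^2\le\Delta$ for every history.

**All rounds.** For fixed $u$, let $L_n$ be the likelihood ratio of round $n$, and let $M_n=L_1\cdots L_n$ with $M_0=1$. This is a martingale under $P_0$. Let $n_*$ be the first $n$ with $M_n>2$, or $N$ if there is none. Orthogonality of martingale increments gives
$$\mathbb E_0(M_{n_*}-1)^2=\sum_{n=1}^N\mathbb E_0\big[\mathbf 1_{n\le n_*}M_{n-1}^2(L_n-1)^2\big]\le4\sum_{n=1}^N\mathbb E_0(L_n-1)^2 .$$
The law $P_0$ does not depend on $u$, so the average of the right side over $u$ is at most $4N\Delta$.

On every path, $(1-M_N)_+\le|M_{n_*}-1|$. Indeed, either $n_*=N$ or the right side exceeds one. Thus
$$\mathbb E_u\mathrm{TV}(P_0,P_u)=\mathbb E_u\mathbb E_0(1-M_N)_+\le2\sqrt{N\Delta}.$$
Comparison with (12) proves (5). ∎

### 2. Proof of Theorem IV.1

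**The measurement.** Take $k$ copies of $\rho_{\mathcal E}$. Consider one of its $m$ reference modes, and put $\delta=k\theta-p/q$. By (1),
$$D_\theta(1)^{\otimes k}D_\theta(i)^{\otimes k}=e^{-2\pi ik\theta}D_\theta(i)^{\otimes k}D_\theta(1)^{\otimes k}.$$
Attach one ancillary mode and a $q$-level system with shift and clock operators satisfying $X_qZ_q=e^{-2\pi i/q}Z_qX_q$. Define
$$U_1=X_q\otimes D\big(\sqrt{\pi|\delta|}\big),\qquad U_2=Z_q^{-p}\otimes D\big(-i\operatorname{sgn}(\delta)\sqrt{\pi|\delta|}\big).$$
Then $U_1U_2=e^{2\pi i(p/q+\delta)}U_2U_1$. Hence the unitaries
$$G_1=D_\theta(1)^{\otimes k}\otimes U_1,\qquad G_2=D_\theta(i)^{\otimes k}\otimes U_2$$
commute.

For $z=z_1+iz_2$, we have $G_1^{z_1}G_2^{z_2}=D_\theta(z)^{\otimes k}\otimes U(z)$. Here $U(z)$ is the tensor product of a qudit unitary and a displacement $D(\zeta)$ with $|\zeta|^2=\pi|\delta||z|^2$.

Do this for every reference mode. Do the same for every output mode, using $\theta'$, $p'/q'$ and $\delta'=k\theta'-p'/q'$. Prepare all the ancillas in a known state $\psi$, and measure the $2(m+m')$ commuting unitaries.

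For any later query $u=(a,b)$, multiply the powers of the measured eigenvalues prescribed by $-\bar a$ and $b$. The result is a random variable $Y_u$ of modulus one, with
$$\mathbb E[Y_u\mid\psi]=C_{\mathcal E}(u)^k\,\chi_\psi(u),\qquad\chi_\psi(u)=\langle\psi|U_u|\psi\rangle .$$
Here $U_u$ is the tensor product of the operators $U(z)$ over all modes.

**The ancilla state.** Let $\tau$ be the following product state. Every ancillary qudit is maximally mixed. Every ancillary mode is in $\tau_\nu$, with $\nu=\max\{1,t|\delta|\}$ on the reference side and $\nu=\max\{1,t|\delta'|\}$ on the output side. Diagonalize $\tau=\sum_nx_n|n\rangle\langle n|$.

In each round, choose $\psi$ by one of two equally likely procedures:

* take $\psi=|n\rangle$ with probability $x_n$;
* take $\psi=\sum_n\sqrt{x_n}\,e^{i\xi_n}|n\rangle$ with independent uniform phases $\xi_n$.

Averaging over the phases and using $x_n\ge x_n^2$,
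$$y_u:=\mathbb E|\chi_\psi(u)|^2\ge\frac12\sum_nx_n|(U_u)_{nn}|^2+\frac12\sum_{n\ne n'}x_nx_{n'}|(U_u)_{nn'}|^2\ge\frac12\operatorname{Tr}[\tau U_u\tau U_u^\dagger].$$
The last trace factors over modes. By (9) and $\pi|a|^2\le tm$, the reference side contributes
$$(q\nu)^{-m}e^{-\pi|\delta||a|^2/\nu}\ge\big(q\nu e^{t|\delta|/\nu}\big)^{-m}=[q\,w(t|\delta|)]^{-m}.$$
The output side is treated in the same way. Thus $y_u\ge1/(2\Xi)$ for all $u\in\mathcal Q$, where
$$\Xi=[q\,w(t|\delta|)]^m\,[q'w(t|\delta'|)]^{m'}.$$

**The estimator.** The variable $Y_u\overline{\chi_\psi(u)}/y_u$ has mean $C_{\mathcal E}(u)^k$. Its second absolute moment is $1/y_u\le2\Xi$. Let $\hat Y$ be its average over $\lceil6\Xi\epsilon^{-2k}\rceil$ rounds.

By Chebyshev's inequality, $|\hat Y-C_{\mathcal E}(u)^k|\le\epsilon^k$ with probability at least $2/3$. On that event,
$$\big||\hat Y|^{1/k}-|C_{\mathcal E}(u)|\big|\le\big||\hat Y|-|C_{\mathcal E}(u)|^k\big|^{1/k}\le\epsilon .$$
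The protocol makes at most $7k\,\Xi\,\epsilon^{-2k}$ calls. ∎

### 3. Proofs of Theorems IV.2–IV.4

**Upper bounds.** Note that $7k\le25^k\le\epsilon^{-k}$. In Theorem IV.1, choose fractions attaining the minima in (2). By (6), for every $k\le c$,
$$\log N_c\le3k\log(1/\epsilon)+\min\{2H_k,\ H_k+m+m'\}.$$
This gives the upper bounds in Theorems IV.2 and IV.3.

Alternatively, choose $q=q'=1$ and take $p,p'$ to be the integers nearest to $k\theta,k\theta'$. Then $w(x)\le e^x$ gives $R_c^+\le t\delta_c$.

**Lower bound in Theorem IV.2.** Take $s=t/2\ge8$ and $\eta=1/2$. Lemma III.1 gives $N_c\ge1/(1024\Delta)$.

For $q\ge1$ and $x\ge0$ we have $(q+x/2)^2\ge q+x$, so $d_s^2\ge d_t$. Lemma III.2(c) then gives $\lambda_k\le e^{-\gamma H_k/2}$. Hence $\epsilon^k\lambda_k\le e^{-\gamma\Psi_c/2}$ for all $k\le c$.

Bound the minimum in (5) by the geometric mean of its entries. Since $50^{4/3}<185$,
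$$\sqrt\Delta\le\sum_{k=1}^c2^{-k}(\epsilon^k\lambda_k)^{1/4}\left[\binom ck(185\epsilon)^k\right]^{3/4}\le e^{-\gamma\Psi_c/8}\,(1+185\epsilon)^{3c/4}.$$
Therefore $\log N_c\ge\gamma\Psi_c/4-278c\epsilon-7$. ∎

**Lower bound in Theorem IV.3.** The first entry of the minimum in (5), together with $25\epsilon\le1$, gives
$$\Delta\le4^c\max_{k\le c}\lambda_k.\tag{13}$$
Take $s=7t/8\ge14$ and $\eta=1/8$. The numerator in (5) is then bounded below by a positive absolute constant.

Since $d_s\ge\frac78d_t$, Lemma III.2(a) gives $h_s\le e/d_t$. Hence $\lambda_k\le e^{m+m'-H_k}$, and
$$\log N_c\ge\min_{k\le c}H_k-(m+m')-O(c).\qquad∎$$

**Lower bound in Theorem IV.4.** Fix $\eta\in(0,1/2)$. By continuity, choose $s$ with $v(s)=(1-\eta)t$. Then $s\ge v(s)\ge8$, and Lemma III.1 applies for all large $m$. With (13), it gives
$$R_c^-\ge\min_{k\le c}\big[-\log h_s(k\theta)-\log h_s(k\theta')\big].\tag{14}$$

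For each $z$, the ratio $g_z/((1+g_z)\|\varphi\|)$ tends to $4\pi|z|^2$ as $\|\varphi\|\to0$. Lemma III.2(b) and Fatou's lemma give
$$\liminf_{\|\varphi\|\to0}\frac{1-h_s(\varphi)}{\|\varphi\|}\ge v(s)=(1-\eta)t .$$
So there is $x_0>0$ such that
$$-\log h_s(\varphi)\ge(1-2\eta)\,t\,\|\varphi\|\qquad\text{whenever }\|\varphi\|\le x_0 .$$
For $\|\varphi\|>x_0$, Lemma III.2(c) and (3) give
$$-\log h_s(\varphi)\ge\beta:=\gamma\log\min\{2,1+sx_0\}>0 .$$
Both $x_0$ and $\beta$ depend only on $t$ and $\eta$. Substituting in (14),
$$R_c^-\ge\min\{\beta,\ (1-2\eta)\,t\,\delta_c\}.$$

Since $\delta_c\le1$, the choice $\eta=1/4$ proves $R_c^-\ge\gamma_t\delta_c$. Dirichlet's theorem gives $\delta_c\le4/\sqrt c$. So for each $\eta$, the second entry is the smaller one for all large $c$, uniformly in $\theta,\theta'$. Letting $\eta\to0$ completes the proof. ∎

## References

[1] M. Subramanian, H. Kwon, and L. Jiang, *Quantum channel learning with limited parallel access*, arXiv:2608.05307.

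[2] H.-Y. Huang, R. Kueng, and J. Preskill, *Information-theoretic bounds on quantum advantage in machine learning*, Phys. Rev. Lett. **126**, 190505 (2021).

[3] R. King, K. Wan, and J. R. McClean, *Exponential learning advantages with conjugate states and minimal quantum memory*, PRX Quantum **5**, 040301 (2024).

[4] J. Nöller, V. T. Tran, M. Gachechiladze, and R. Kueng, *An infinite hierarchy of multi-copy quantum learning tasks*, arXiv:2510.08070.

[5] E. Coroi and C. Oh, *Exponential advantage in continuous-variable quantum state learning*, arXiv:2501.17633.

[6] Q. Ye, Z. Liu, and D.-L. Deng, *Exponential advantage from one more replica in estimating nonlinear properties of quantum states*, arXiv:2509.24000.

[7] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, *A hierarchy for replica quantum advantage*, arXiv:2111.05874.

[8] S. Chen, W. Gong, and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.

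[9] C. Flühmann and J. P. Home, *Direct characteristic-function tomography of quantum states of the trapped-ion motional oscillator*, Phys. Rev. Lett. **125**, 043602 (2020).

[10] D. Gottesman, A. Kitaev, and J. Preskill, *Encoding a qubit in an oscillator*, Phys. Rev. A **64**, 012310 (2001).

[11] J. Conrad, J. T. Iosue, A. G. Burchards, and V. V. Albert, *Continuous-variable designs and design-based shadow tomography from random lattices*, arXiv:2412.17909.

[12] I. Kannan *et al.*, *Exponential quantum advantage for learning signals with a single qubit*, arXiv:2608.13521.

[13] C. Béguin, A. Valette, and A. Żuk, *On the spectrum of a random walk on the discrete Heisenberg group and the norm of Harper's operator*, J. Geom. Phys. **21**, 337 (1997).

[14] S. Massar and P. Spindel, *Uncertainty relation for the discrete Fourier transform*, Phys. Rev. Lett. **100**, 190401 (2008).

[15] J. W. S. Cassels, *An Introduction to Diophantine Approximation* (Cambridge University Press, 1957).

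[16] F. G. Jeronimo, Q. Huang, and L. Liu, *Dimension-free polylogarithmic quantum shadow tomography*, arXiv:2608.06345.

[17] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *Pretty good shadow tomography*, arXiv:2610.06781.
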